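# Pure Differential Privacy for Rectangle Queries across Many Curators via Hidden Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private partition of Dwork, Naor, Reingold and Rothblum answers $c$-dimensional rectangle queries over a universe of side $D=2^L$, with pure differential privacy and error linear in $L$. Their partition is tailored to one database. We ask what happens when $k$ curators publish synopses without communicating, and an analyst wants counts over all their data. We determine the optimal dependence on $k$ and $L$ in every fixed dimension. For intervals it is $\sqrt kL$. For $c\ge2$ it is $k^{1-1/c}L+k\log(2L^{2c}/k)$ up to $k=L^{2c}$, and $\sqrt kL^c$ afterwards. We also obtain an exactly unbiased counter for sparse streams whose variance has optimal dependence on the stream's length.

The main tool is a *hidden* partition. It is too fine to be published under pure privacy, but short sketches of its cut points let each query locate itself in it correctly on average.

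## 1 Introduction

Sensitive data is often divided among institutions. Each hospital or school district is trusted with its own records and publishes its own private statistics. An analyst who arrives later must work with these separate releases. If the releases have independent errors of mean zero, adding $k$ of them increases the error by a factor of $\sqrt k$.

The most accurate mechanisms for range queries over large universes do not behave this way. Dwork, Naor, Reingold and Rothblum [DNRR15] privately partition the universe into segments containing few items, and round each query to the segments' boundaries. Different curators obtain different partitions, and their rounding errors may all point in the same direction. Adding $k$ such releases can increase the error by a factor of $k$. In this work we ask how much of this loss is necessary.

A database is a finite multiset of items. Two databases are *adjacent* if one is obtained by adding an item to the other.

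**Definition 1.1 (Differential Privacy [DMNS06, DKM⁺06]).** *A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(x')\in S]+\delta$ for all adjacent $x,x'$ and all events $S$. When $\delta=0$, it is (purely) $\varepsilon$-DP.*

### 1.1 Query Release by Many Curators: Intervals and Rectangles

The data universe is the integer grid $[0,D)^c$, where $D=2^L$. Throughout, $c$ is fixed, constants may depend on $c$, $L$ is sufficiently large, and $0<\varepsilon\le1$.

Each of $k$ curators holds at most $n$ items, where $n\ge2$, and publishes an $\varepsilon$-DP synopsis of them. Given a rectangle, the analyst uses the $k$ synopses to estimate the total number of items inside it. The *error* of a protocol is its root mean squared error, maximized over databases and rectangles. Define

$$
E_c(k,L)=\begin{cases}
\sqrt k\,L & c=1,\\
k^{1-1/c}L+k\log(2L^{2c}/k) & c\ge2,\ k\le L^{2c},\\
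\sqrt k\,L^c & c\ge2,\ k>L^{2c}.
\end{cases}
$$

**Theorem 1.2 (Many Curators).** *For every $k$ and $n$, there is a protocol with error*
$$O\!\left(\frac{E_c(k,L)+\sqrt k\,(\log n)^{3c/2}}{\varepsilon}\right).$$
*If $n\ge L/\varepsilon$, every protocol has error $\Omega(E_c(k,L)/\varepsilon)$.*

The bounds match whenever $(\log n)^{3c/2}=O(L)$. This is the large-universe setting for which private partitions were designed. Our curators share no randomness, and our analyst just adds their estimates. The lower bound allows public randomness and an arbitrary analyst. Accuracy for all rectangles simultaneously costs one more logarithmic factor (Remark 3.6).

Thus the dependence on $k$ is a square root for intervals, and also in the plane until $k$ is nearly $L^2$. In three dimensions it starts out as $k^{2/3}$. The excess comes from the lack of a common partition. With one more round of communication, the error is $\sqrt kL/\varepsilon$ up to factors polylogarithmic in $knL$, in every fixed dimension (Remark 3.6).

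*Prior bounds.* Ignoring $\varepsilon$ and the term in $\log n$, adding the synopses of [DNRR15] gives error $O(kL)$. Adding trees of noisy counts [DNPR10, CSS11] gives $O(\sqrt kL^{3c/2})$. Randomizing each item separately [ENU20] gives $O(\sqrt{kn}\,L^c)$.

*Related work: local and distributed privacy.* Privacy with several data holders was studied in [BNO08, MMP⁺10], and rates between the central and local models are known for statistical problems such as regression [CCV24]. For one item per curator, Edmonds, Nikolov and Ullman [ENU20] characterize non-interactive query release through factorization norms. Nikolov and Tang [NT24] give related lower bounds for unbiased mechanisms. The factorization norm of rectangles is $\Theta(L^c)$ [MNT20], so our lower bound for $k>L^{2c}$ is essentially the one from the local model. To our knowledge the intermediate rates are new, as is attaining $\sqrt kL^c$ with only an additive term in $\log n$.

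### 1.2 Unbiased Counting under Continual Observation

A counter reads a stream of $D$ nonnegative integers and estimates each prefix sum as it goes. Its entire output must hide a change of one in any entry. The tree counter [DNPR10, CSS11] is unbiased and has variance $O(L^3/\varepsilon^2)$. The counter of [DNRR15] is more accurate on sparse streams, but it waits for a segment to close before updating, and so has bias of order $L/\varepsilon$. We show that the improvement does not require bias.

**Theorem 1.3 (Unbiased Counter).** *For every $n$ there is an $\varepsilon$-DP online counter whose estimates are exactly unbiased on every stream. On streams of total weight at most $n$, each estimate has variance $O((L^2+\log^3n)/\varepsilon^2)$.*

The term $L^2$ is necessary for $n\ge L/\varepsilon$, by Theorem 1.2.

*Related work: dense streams.* Bairaktari, Dahl and Larsen [BDL26] and Harrison and Leeman [HL26] recently proved that the tree counter is optimal on unrestricted streams. In particular, for constant $\varepsilon$, every pure counter has mean squared error $\Omega(L^3)$ on some stream [HL26]. For constant $\varepsilon$ and $n\le D$, our term $\log^3n$ is therefore also necessary. Their bound further shows that a counter adding data-independent noise has mean squared error $\Omega(L^3)$ even on the empty stream. Our noise depends on the data, although its mean does not.

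### 1.3 Hidden Partitions

A published pure partition cannot guarantee segments of weight $o(L/\varepsilon)$, because a cut point may take $L$ bits to describe. We use a finer partition and keep it secret.

**Theorem 1.4.** *Let $c\ge2$ and $C\log L\le b\le L$, for a sufficiently large constant $C$. There is an $\varepsilon$-DP mechanism that, on databases of size at most $n$, answers each rectangle with bias $O(b/\varepsilon)$ and mean squared error*
$$O\!\left(\frac{b^2(L/b)^c+\log^{3c}n}{\varepsilon^2}\right).$$

This trade-off between bias and variance is optimal in its first term (Remark 4.3).

The main idea is to choose cut points about $b$ items apart, using approximate privacy, and to publish only $O(b)$ bits about each. So few bits can be made purely private. They narrow the position of any query down to two candidates, and with a known probability they decide between the two. Reweighting by that probability gives the right position in expectation. For $k$ curators, balancing the total bias $kb$ against the standard deviation $\sqrt k\,b(L/b)^{c/2}$ gives the exponent $1-1/c$.

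*Related techniques.* Cutting sorted data into buckets of random size and finding an interior point of each comes from Bun, Nissim, Stemmer and Vadhan [BNSV15]; see also [CLN⁺23, IBK⁺25]. Purifying a mechanism of small range by mixing in a uniform output is folklore, and [IBK⁺25] applies it to the full list of quantiles. Our location procedure is a variant of blind search in a Patricia trie [FG99].

*Conventions.* We write $x(S)$ for the number of items in $S$. An *orthant* is a set $O_t=\prod_a[0,t_a)$ with $t\in[0,D)^c$. After doubling $D$, every rectangle is a signed sum of $2^c$ orthants, so our mechanisms treat only orthants. A database is *small* if it has at most $KL$ items, for an integer constant $K$ fixed in Section 3.1. We use composition, group privacy, and the Laplace and exponential mechanisms as in [DR14].

## 2 The Hidden Partition Mechanism

In this section the privacy parameter is a constant, and accuracy is mainly required on small databases. Section 3.1 removes both restrictions. We need an interior point algorithm with exponentially small $\delta$. The following is one step of the recursion in [BNS13, BNSV15].

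**Lemma 2.1.** *Let $s$ be at least a sufficiently large constant times $\log L$. There is a $(1,e^{-\Omega(s)})$-DP algorithm that maps multisets in $[0,2D)$ to points in $[0,2D)$. Given at least $s$ items, it returns a point between their minimum and maximum with probability $1-e^{-\Omega(s)}$.*

*Proof.* Let $m$ be the number of items. Let $f(i)$ be the largest count of a dyadic interval of depth $i$, with $f=0$ below the leaves. We take three steps, each with privacy parameter $1/3$. For $m\ge s$, each succeeds with probability $1-e^{-\Omega(s)}$.

First choose a depth $i$ by the exponential mechanism with score $\min\{f(i)-3m/4,\ 3m/4-f(i+1)\}$. Some depth has nonnegative score, so we obtain $f(i)\ge5m/8$ and $f(i+1)\le7m/8$.

Next add Laplace noise to the counts of the nonempty intervals of depth $i$, and select the largest. Abort with output $0$ unless it exceeds $s/2$. This thresholded histogram is $(1/3,e^{-\Omega(s)})$-DP [KKMN09], and it finds the interval holding at least $5m/8$ items.

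If that interval is a single point, return it. Otherwise its heavier child holds between $5m/16$ and $7m/8$ items. One endpoint $p$ of that child therefore has $\min\{\#\text{items}\le p,\ \#\text{items}\ge p\}\ge m/16$. Run the exponential mechanism with this score on the endpoints of both children. ∎

*The Mechanism.* Let $q$ be the distribution on nonnegative integers with $q(z)\propto2^{-z}/(z+1)^2$, and let $\mu$ be its mean. Set
$$s=\lfloor b/(2\mu)\rfloor,\quad J=\lceil KL/s\rceil,\quad\lambda=\lceil C_1\log L\rceil,\quad g=\lceil(L+2)/\lambda\rceil,\quad u=\lfloor\eta b/\lambda\rfloor.$$
We take $C_1$ large and $\eta$ small. We then take the constant $C$ of Theorem 1.4 large enough that $u\ge1$, and that each term $e^{-\Omega(b)}$ below is at most $2^{-\lambda}$. Put $\sigma=u/g$. Then $\sigma\le1$, $\sigma=\Theta(b/L)$ and $J=O(1/\sigma)$.

Numbers below $4D$ are written with $g\lambda$ bits, most significant first, grouped into $g$ *digits* of $\lambda$ bits.

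> **HiddenPartition$(x,b)$**
>
> For each axis, independently:
>
> 1. Sort the items along this axis, breaking ties by a fixed order. Append infinitely many dummy items with coordinate $D$. Draw $Z_1,Z_2,\ldots$ independently from $q$, and give the $i$-th item the *label* $1+\lfloor(Z_1+\dots+Z_i)/b\rfloor$. *Bucket* $j$ consists of the items with label $j$.
> 2. For $j\le J$, apply Lemma 2.1 to the coordinates in bucket $j$, obtaining $p_j$. Let $P_j$ be the string representing $2p_j+1$.
> 3. Publish a pairwise independent hash function from strings of length at most $g\lambda$ to $\lambda$ bits. Publish independent uniform subsets $A_1,\dots,A_J\subseteq\{1,\dots,g\}$ of size $u$.
> 4. Form *sketch* $j$. For each $i\in A_j$, it contains the hash of the first $i-1$ digits of $P_j$, and the $i$-th digit itself. If $j<J$, it also contains the length (in $\lambda$ bits) and the hash of the longest common bit prefix of $P_j$ and $P_{j+1}$.
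> 5. Independently replace each sketch, with probability $2^{-\lambda}$, by a uniform string of the same length. Publish the results.
>
> For $\mathbf j\in\{1,\dots,J\}^c$, let $T(\mathbf j)$ count the real items with label vector $\mathbf j$. Publish $\widehat T(\mathbf j)=T(\mathbf j)+\mathrm{Lap}(1)$.

**Fig. 1.** The hidden partition mechanism

*Answering a Query.* To answer $O_t$, do the following on each axis $a$. Let $Q$ be the string representing $2t_a$.

Call $j<J$ *matched* if the prefix length in sketch $j$ is less than $g\lambda$, and the prefix of $Q$ of that length has the announced hash. A matched index is *left* if the next bit of $Q$ is $0$, and *right* otherwise. Set
$$lo=\max(\{0\}\cup\{\text{right indices}\}),\qquad hi=\min(\{J\}\cup\{\text{left indices}\}).$$
Let $I_a=\{j:lo<j\le hi\}$ and $d_a=|I_a|$.

A *witness* is a pair $j\in I_a$, $i\in A_j$ such that the announced hash matches the first $i-1$ digits of $Q$, and the announced digit is smaller than the $i$-th digit of $Q$. Define
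$$
\omega_a(j)=\begin{cases}1& j\le lo,\\ \mathbf 1[\text{a witness exists}]\big/\big(1-(1-\sigma)^{d_a}\big)& j\in I_a,\\ 0&\text{otherwise.}\end{cases}
$$
The answer is $Y=\sum_{\mathbf j}\widehat T(\mathbf j)\prod_a\omega_a(j_a)$.

**Theorem 2.2.** *For $c\ge2$ and $C\log L\le b\le L$, the mechanism is $O(1)$-DP. On small databases, each answer has bias $O(b)$ and mean squared error $O(b^2(L/b)^c)$. On databases of size at most $D$, the mean squared error is $O(D^3)$.*

*Proof.*

*Privacy.* First fix all labels, and add one labeled item. At most one entry of $T$ changes, by one. On each axis, at most one bucket $j$ changes, and $p_j$ enters only sketches $j-1$ and $j$.

Condition on the other cut points and on Step 3. The published pair of sketches is then $(1,\delta)$-DP with $\delta=e^{-\Omega(b)}$. A sketch has at most $(2u+2)\lambda$ bits. By Step 5, every value of the pair has probability at least
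$$2^{-2(2u+3)\lambda}\ge2^{-10\eta b}\ge\delta,$$
when $\eta$ is small. So the probabilities $P,P'$ of any value on the two inputs satisfy $P\le eP'+\delta\le(e+1)P'$. The mechanism is thus purely $O(1)$-DP as a function of the labeled database.

It remains to account for the labels. Since $1/2\le q(0)\le1$, and one of $i+1$ and $z-i+1$ is at least $(z+1)/2$,
$$\frac{q(z)}2\le(q*q)(z)=q(0)^22^{-z}\sum_{i=0}^z\frac1{(i+1)^2(z-i+1)^2}\le 8\cdot\frac{\pi^2}6\,q(z)\le14\,q(z).$$
Suppose $x'$ is $x$ with one more item. Generate the partial sums for $x'$, and delete the one belonging to that item. On each axis, this merges two increments into one with distribution $q*q$. The distribution of the remaining labels is therefore within a factor $14^c$ of their distribution under $x$. Restoring the deleted labeled item costs another constant factor, by the previous paragraph.

*Accuracy.* Let $x$ be small, and put $s'=\lceil2b/\mu\rceil$. The distribution $q$ has an exponential moment. So, except with probability $\mathrm{poly}(L)e^{-\Omega(b)}$, among the first $(J+2)s'$ increments every $s$ consecutive ones sum to less than $b$, and every $s'$ consecutive ones sum to at least $b$. Each of the first $J$ buckets then has between $s$ and $s'$ items, and these buckets contain all real items. With similar probability every $p_j$ is an interior point of its bucket, so $p_1\le\dots\le p_J$.

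Fix labels and cut points with these properties. We first analyze an ideal execution, in which no sketch is replaced and hash comparisons are exact string comparisons.

Let $r_a=\#\{j:p_j<t_a\}$ on axis $a$. The conditions "label at most $r_a$" and "coordinate less than $t_a$" disagree only inside buckets $r_a$ and $r_a+1$. Writing $T(B)$ for the sum of $T$ over a box $B$, we get
$$\Big|T\Big(\prod_a\{1,\dots,r_a\}\Big)-x(O_t)\Big|\le2cs'=O(b).\tag{1}$$

We claim that $lo\le r_a\le hi$ and $r_a\in\{lo,hi\}$. If $j$ is right then $P_j<Q$, so $r_a\ge j$. If $j$ is left then $Q<P_{j+1}$, so $r_a\le j$. This gives the inequalities. If $lo<r_a<hi$, then $P_{r_a}<Q<P_{r_a+1}$, so $Q$ begins with the common prefix of these two strings. Then $r_a$ is itself left or right, a contradiction.

Suppose $I_a$ is nonempty. If $r_a=lo$, there is no witness. If $r_a=hi$, each $j\in I_a$ supplies a witness exactly when $A_j$ contains the first digit at which $P_j$ and $Q$ differ. These events are independent and have probability $\sigma$. In both cases,
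$$\omega_a(j)=\mathbf 1[j\le r_a]+\zeta_a\mathbf 1[j\in I_a],\qquad\mathbb E\zeta_a=0,\qquad\mathbb E\zeta_a^2\le\frac1{(1-\sigma)^{-d_a}-1}\le\frac1{\sigma d_a}.$$
Put $\zeta_a=0$ if $I_a$ is empty. The $\zeta_a$ are independent of each other and of the Laplace noise.

For a set $S$ of axes, let $B_S$ be the box with sides $I_a$ for $a\in S$, and $\{1,\dots,r_a\}$ for $a\notin S$. Then
$$Y=\sum_S\widehat T(B_S)\prod_{a\in S}\zeta_a.$$
Hence $\mathbb EY=T(B_\emptyset)$, and (1) bounds the bias. The terms are uncorrelated, and we may ignore those with an empty side.

The Laplace noise contributes at most $2|B_S|\prod_{a\in S}(\sigma d_a)^{-1}=O(\sigma^{-c})$ to the variance of each term. For $S\ne\emptyset$, let $d=\min_{a\in S}d_a$. Then $T(B_S)\le s'd$, so the true counts contribute $O(b^2d^2(\sigma d)^{-|S|})$. If $|S|\ge2$, this is $O(b^2\sigma^{-c})$ because $d\ge1$. If $|S|=1$, it is $O(b^2\sigma^{-2})$ because $d\le J$. This proves the bound for the ideal execution.

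The probability of bad buckets, bad cut points, a replaced sketch, or a hash collision relevant to this query is $\mathrm{poly}(L)2^{-\lambda}$. In every execution the weights are at most $1/\sigma\le L$, so
$$|Y|\le L^c\big(|x|+\|\widehat T-T\|_1\big).$$
The noise $\widehat T-T$ is independent of the exceptional events. For large $C_1$, they therefore add $O(1)$ to the bias and to the mean squared error. The last display also gives the bound for $|x|\le D$. ∎

## 3 From Small Databases to Counters and Many Curators

We first reduce general databases to small ones. We then construct mechanisms with bias below $\log L$, which are needed when $k$ is very large.

### 3.1 Reducing to Small Databases

We use two known mechanisms.

- *The partition* ([DNRR15, Theorem 2.1], whose proof also covers integer streams). An online $\varepsilon$-DP algorithm cuts $[0,D)$ into segments. On a stream of weight at most $n$, with probability $1-\beta$ there are at most $n+1$ segments, and each has weight $O((L+\log(1/\beta))/\varepsilon)$ once its last position is omitted.
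- *The tree* [DNPR10, CSS11]. On a $c$-dimensional grid of side at most $N$, where $N\ge2$, Laplace noise on all dyadic boxes gives $\varepsilon$-DP unbiased orthant counts with variance $O(\log^{3c}N/\varepsilon^2)$. For $c=1$ this works online.

**Lemma 3.1.** *There is a constant $K$ for which the following holds. Let $M$ be an $O(1)$-DP mechanism with bias at most $b$ (where $b\ge1$) and mean squared error at most $V$ on small databases. Suppose its mean squared error is $O(D^3)$ on databases of size at most $D$. Then there is an $\varepsilon$-DP mechanism that, on databases of size at most $n$, has bias $O(b/\varepsilon)$ and mean squared error*
$$O\big((V+L+\log^{3c}n)/\varepsilon^2\big).$$
*If $M$ is unbiased on all databases, so is the new mechanism. If $c=1$ and $M$ is online, so is the new mechanism.*

*Proof.* If $n>D$, the tree on the whole universe suffices. Otherwise, partition each axis with parameters $\varepsilon/(3c)$ and $\beta=D^{-5}$. Run the tree on the resulting grid with parameter $\varepsilon/3$.

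A *slab* consists of the points whose coordinate on one axis lies in a given segment, with the last position omitted. For each slab, keep each of its items independently with probability $\rho$, and run $M$ on the sample. Here $\rho=\varepsilon e^{-\varepsilon_0}/(3c)$, where $\varepsilon_0$ is the privacy parameter of $M$.

*Privacy.* Adding an item to a slab multiplies the probability of any outcome of its run by a factor between $1-\rho+\rho e^{-\varepsilon_0}$ and $1-\rho+\rho e^{\varepsilon_0}$. So each run is $\varepsilon/(3c)$-DP. An item lies in at most $c$ slabs, and composition gives $\varepsilon$ in total.

*Accuracy.* Let $s_a$ be the first position of the segment containing $t_a$. The orthant $O_t$ is the disjoint union of $O_s$ and $c$ further pieces. The $a$-th piece is the intersection of the slab starting at $s_a$ with the orthant whose corner is $(s_1,\dots,s_{a-1},t_a,\dots,t_c)$. Estimate $O_s$ from the tree. Estimate each other piece by the answer of $M$ divided by $\rho$. This preserves exact unbiasedness.

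If the partitions succeed, each slab holds $O(L/\varepsilon)$ items, and sampling adds variance $O(L/\varepsilon^2)$. Since $\rho\le\varepsilon$, the expected sample size is $O(L)$, with a constant depending only on $c$. For a suitable $K$, a Chernoff bound shows that, except with probability $O(D^{-5})$, the partitions succeed and the $c$ relevant samples are small. The guarantees of $M$ and of the tree now give the stated bounds. By the $O(D^3)$ assumption, the exceptional event adds only $O(1/\varepsilon)$ to the bias and $O(1/\varepsilon^2)$ to the mean squared error.

For the online version, start a fresh copy of $M$ whenever a segment opens. Feed the closed segments to a tree with $n+1$ leaves. Any further segments receive individual Laplace noise, which adds $O(D^{-4}/\varepsilon^2)$ to the mean squared error. ∎

Theorem 1.4 follows from Theorem 2.2 and Lemma 3.1.

### 3.2 Unbiased Online Counting

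We now allow *weighted* databases, which are nonnegative vectors indexed by the universe. A mechanism is *smooth* if changing $x$ to $x'$ changes the probability of every event by a factor of at most $\exp(O(\|x-x'\|_1))$. Smooth mechanisms are $O(1)$-DP.

A *node* of height $i\in[0,L)$ is a dyadic interval of length $2^i$. Let $\mathcal D(t)$ be the standard decomposition of $[0,t)$ into nodes of distinct heights. The sibling of each member of $\mathcal D(t)$ contains all the shorter members.

Observing one random height, as is done in the local model [CKS19], gives variance $O(L^2)$ if all nodes of $\mathcal D(t)$ have constant weight. Heavier nodes must be observed more often. We observe the part of a count that lies at scale $H$ with probability about $H/L$, and suppress most observations of nodes that are too light for that scale.

**Lemma 3.2.** *For $c=1$ there is a smooth, unbiased, online mechanism $U_1$ whose answers on databases of total weight $m$ have second moment $O(L^2+m^2)$.*

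*Proof.* For $0\le j\le j_*=\lceil\log_2L\rceil$, let $H_j=2^j$ and $W_j=\lceil L/H_j\rceil=\Theta(L/H_j)$. Let $\kappa_j$ be the least power of two that is at least $j+1$. Define
$$\phi_j(y)=\min\{(y-H_j)_+,H_j\}\quad(j<j_*),\qquad\phi_{j_*}(y)=(y-H_{j_*})_+.$$
Thus $y=\min\{y,1\}+\sum_j\phi_j(y)$.

A *$j$-node* is a node whose height is a multiple of $\kappa_j$. Rounding its height down splits any node $v$ into a set $\mathcal P_j(v)$ of at most $2^{\kappa_j}$ $j$-nodes. Note that $\mathcal P_{j+1}(v)$ refines $\mathcal P_j(v)$. Set
$$\chi(v)=\sum_j\Big[\phi_j(x(v))-\sum_{w\in\mathcal P_j(v)}\phi_j(x(w))\Big],$$
so that
$$x(v)=\min\{x(v),1\}+\chi(v)+\sum_j\sum_{w\in\mathcal P_j(v)}\phi_j(x(w)).\tag{2}$$
The mechanism makes one release for each of the three terms.

1. Publish a uniform height, and $\min\{x(v),1\}+\mathrm{Lap}(1)$ for every node of that height.
2. Publish $\chi(v)+\mathrm{Lap}(\Delta)$ for every node, where $\Delta=\sum_j\kappa_j=O(\log^2L)$.
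3. For each $j$ independently, divide the levels of $j$-nodes into *windows* of $W_j$ consecutive levels (the last may be shorter). Mark each $j$-node independently with probability $1/W_j$. *Select* the marked nodes that have no marked proper ancestor in their window, and publish the selection. Each selected node $w$ *opens* with probability $p_j(x(w))$, where
$$p_j(y)=\tfrac12\exp\Big(-\frac{8\kappa_j}{H_j}\min\{(H_j-y)_+,H_j/2\}\Big).$$
If it opens, publish $\phi_j(x(w))+\mathrm{Lap}(H_j/\kappa_j)$.

The selections do not depend on the data, and each node's value can be released when its interval ends. So the mechanism is online.

*Privacy.* Fix the random height and the selections. We bound the rate at which the log-density of the output changes as weight is added at a position $z$. The weights of the ancestors of $z$ are nondecreasing in height.

Release 1 contributes at most $1$.

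For Release 2, consider the $j$-th bracket of $\chi(v)$. It changes only if $z\in v$, and exactly one of $v$ and the member of $\mathcal P_j(v)$ containing $z$ has weight in the interval where $\phi_j$ has slope one. By monotonicity, this happens at no more than $2\kappa_j$ heights. So Release 2 contributes at most $2$.

In Release 3, a selected ancestor contributes $O(\kappa_j/H_j)$. This also covers the outcome that it stays closed, since $p_j\le1/2$. It contributes only if its weight is in $[H_j/2,2H_j]$, or in $[H_j/2,\infty)$ when $j=j_*$. The ancestors with such weights occupy some number $\ell_j$ of consecutive heights, and $\sum_j\ell_j=O(L)$. A window contains at most one selected ancestor. The total is therefore
$$\sum_jO\Big(\frac{\kappa_j}{H_j}\Big)\Big(\frac{\ell_j}{\kappa_jW_j}+2\Big)=O\Big(\sum_j\frac{\ell_j}L+\sum_j\frac{\kappa_j}{H_j}\Big)=O(1).$$

*Accuracy.* We estimate the sum of (2) over $v\in\mathcal D(t)$. For the first term, use $L$ times the released value of the member of $\mathcal D(t)$ at the chosen height, or zero if there is none. This is unbiased and has second moment at most $3L^2$. For the second term, add the released values. The variance is at most $2L\Delta^2=O(L^2)$.

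For the third term, let $N_j=\bigcup_{v\in\mathcal D(t)}\mathcal P_j(v)$ and $\Phi_j=\sum_{w\in N_j}\phi_j(x(w))$. Put $G_j=\sum_{w\in N_j}(x(w)-H_j)_+$. Since $N_{j+1}$ refines $N_j$, we have $\Phi_j\le G_j-G_{j+1}$ for $j<j_*$. Also $\Phi_{j_*}=G_{j_*}$. Hence
$$\sum_j\Phi_j\le G_0\le m.\tag{3}$$

A $j$-node $w$ is selected with a known probability $\pi_w\in[1/(eW_j),1/W_j]$. Let $X_w$ be $2/\pi_w$ times its released value, or zero if nothing was released. Since $p_j=1/2$ wherever $\phi_j\ne0$,
$$\mathbb EX_w=\phi_j(x(w)),\qquad\mathbb EX_w^2=O(W_j)\,p_j(x(w))\big(\phi_j(x(w))^2+H_j^2/\kappa_j^2\big).$$
There are four contributions to $\mathbb E(\sum_{w\in N_j}X_w)^2$.

- Nodes of weight at most $H_j/2$ have $\phi_j=0$ and $p_j\le e^{-4\kappa_j}$. There are at most $L2^{\kappa_j}$ of them. They contribute $O(L^2H_j2^{\kappa_j}e^{-4\kappa_j})=O(L^22^{-j})$.
- There are at most $2m/H_j$ other nodes. Their Laplace noise contributes $O(Lm/\kappa_j^2)$.
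- The terms $W_j\phi_j^2$ contribute $O(L\Phi_j)$ if $j<j_*$, and $O(\Phi_j^2)$ if $j=j_*$.
- Two distinct nodes are both selected with probability at most $W_j^{-2}\le e^2\pi_w\pi_{w'}$. So the cross terms contribute at most $e^2\Phi_j^2$.

Different scales are independent. Summing their variances and using (3) gives $O(L^2+Lm+m^2)=O(L^2+m^2)$. The mean of the answer is at most $m$, so the same bound holds for its second moment. ∎

Theorem 1.3 follows from Lemmas 3.1 and 3.2.

### 3.3 Rectangle Queries

For a node $v$ on the first axis, let $x_v$ be the $(c-1)$-dimensional database formed by the remaining coordinates of the items whose first coordinate is in $v$. Let $m_v$ be its total weight.

**Lemma 3.3.** *For every $c\ge1$ there is a smooth unbiased mechanism $U_c$ whose answers on databases of total weight $m$ have second moment $O(L^{2c}+L^{c-1}m^2)$.*

*Proof.* We use induction, starting from Lemma 3.2. Publish a uniform height, and $U_{c-1}(x_v)$ for every node of that height. The nodes are disjoint, so this is smooth. Answer with $L$ times the estimate from the member of $\mathcal D(t_1)$ at that height, or zero if there is none. This is unbiased, and its second moment is $L\sum_{v\in\mathcal D(t_1)}O(L^{2c-2}+L^{c-2}m_v^2)$. ∎

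It remains to cover biases between $1$ and $\log L$. We use a fractional version of the heavy-light decomposition [ST83].

**Lemma 3.4.** *For $c\ge2$ and $1\le b\le L$, there is an $O(1)$-DP mechanism with bias at most $4b$ and mean squared error $O(L^{2c}e^{-b}+L^{2c-1}\log^2L)$ on small databases. Its mean squared error is $O(D^3)$ on databases of size at most $D$.*

*Proof.* Keep only the first $KL$ items in a fixed order. Adjacent databases then differ by at most one deletion and one insertion, so it suffices to prove privacy for small databases. The $O(D^3)$ bound also follows from the small case.

Write $v'$ for the sibling of $v$. Split $x_v$ as
$$\mathrm{light}_v=\min\{1,m_{v'}/m_v\}\,x_v,\qquad\mathrm{heavy}_v=x_v-\mathrm{light}_v,$$
with both parts zero if $m_v=0$. Publish $U_{c-1}(\mathrm{light}_v/\log L)$ for every node. Also publish a uniform height. For each node of that height, publish $U_{c-1}(\mathrm{heavy}_v)$ with probability
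$$p_v=\tfrac12\exp\big(-(b-m_v+m_{v'}/2)_+\big).$$

*Privacy.* Add an item continuously, with its weight $y$ growing from $0$ to $1$, and let $v$ contain its first coordinate. If $m_v<m_{v'}$, each of $\mathrm{light}_v$ and $\mathrm{light}_{v'}$ moves at $\ell_1$ speed one. If $m_v>m_{v'}$, only $\mathrm{light}_v$ moves, at speed at most $2m_{v'}/m_v$. In both cases the total speed is at most
$$2\min\{1,m_{v'}/m_v\}\le2\log_2\frac{m_v+m_{v'}}{m_v}.$$
Over all heights this telescopes to at most $2\log_2(KL/y)$, whose integral is $O(\log L)$. By smoothness, the light releases are $O(1)$-DP. At the chosen height, only two heavy parts and two values $\ln p_v$ change, each by $O(1)$. Since $p_v\le1/2$, the heavy releases are $O(1)$-DP too.

*Accuracy.* Add the light estimates over $\mathcal D(t_1)$ and multiply by $\log L$. This is unbiased for the light parts and has variance $O(L^{2c-1}\log^2L)$. To this add $2L$ times the heavy estimate of the member of $\mathcal D(t_1)$ at the chosen height, if there is one and it was released.

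Bias comes only from nodes with $m_v>m_{v'}$ and $p_v<1/2$, and these have $m_v<2b$. Let $v$ be the longest such node in $\mathcal D(t_1)$. All the others lie in $v'$, so the bias is at most $m_v+m_{v'}\le4b$.

Whenever a member of $\mathcal D(t_1)$ has $m_v>m_{v'}/2$, it is nonempty and takes more than a third of its parent's items. The database is small, so this happens $O(\log L)$ times. All other members have $p_v\le e^{-b}$. The heavy estimate thus has second moment
$$4L\sum_{v\in\mathcal D(t_1)}p_v\cdot O(L^{2c-2}+L^{c-2}m_v^2)=O(L^{2c}e^{-b}+L^{2c-1}\log L+L^{c+1}).$$
Finally, $c+1\le2c-1$. ∎

**Theorem 3.5 (Theorem 1.2, Upper Bound).** *There is a $k$-curator protocol with error $O((E_c(k,L)+\sqrt k(\log n)^{3c/2})/\varepsilon)$.*

*Proof.* Each curator applies Lemma 3.1 to one of our mechanisms, and the analyst adds the answers. Biases add, and by independence so do variances. Apart from the term in $\log n$, the error is $O((kb+\sqrt{k(V+L)})/\varepsilon)$. The term $kb$ is absent for an unbiased mechanism.

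1. If $c=1$ or $k>L^{2c}$, use $U_c$. It is unbiased and has $V=O(L^{2c})$.
2. If $c\ge2$ and $k\le L^{2c-1/2}$, use Theorem 2.2 with $b=\max\{Lk^{-1/c},C\log L\}$. Then $V=O(kb^2)$, and the error is $O(kb/\varepsilon)$. In this range $\log L=O(\log(2L^{2c}/k))$.
3. If $c\ge2$ and $L^{2c-1/2}<k\le L^{2c}$, use Lemma 3.4 with $b=1+\ln(L^{2c}/k)$. Then $V=O(k)$, and the error is again $O(kb/\varepsilon)$. ∎

*Remark 3.6 (Simultaneous accuracy, and a second round).* Let $\alpha$ be the bound of Theorem 3.5. Run $r=O(\log(knL/\beta))$ copies of the protocol with parameter $\varepsilon/r$, and take medians. On each axis, call a dyadic interval *relevant* if it is the root or its parent contains an item. There are $O(knL)$ of these. With probability $1-\beta$, the medians are accurate to $\alpha'=3r\alpha$ for the counts of all relevant intervals, and for all orthants whose corners are formed from their left endpoints.

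The analyst starts at each root and splits an interval of length greater than one whenever its estimated count exceeds $\alpha'$. Only relevant intervals are reached. Each final interval is a single point or holds at most $2\alpha'$ items. Rounding corners down to these intervals answers *all* orthants with error at most $(2c+1)\alpha'$.

If a second round is allowed, apply this procedure with $c=1$ to each axis. The curators then publish trees on the resulting common grid. The error is $(\sqrt kL/\varepsilon)\cdot\mathrm{polylog}(knL/\beta)$ with probability $1-\beta$.

## 4 The Lower Bound

Let $h=\lfloor\log_3D\rfloor=\Theta(L)$, and identify $[0,3^h)$ with ternary strings of length $h$. For a parameter $1\le\tau\le h$, each curator will hold $w=\lfloor\tau/\varepsilon\rfloor$ copies of a single point $z$. Note that $\tau/(2\varepsilon)\le w\le n$. Our input distributions do not depend on the protocol, so we may fix any public randomness.

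For a given curator, let $P_z$ be the distribution of its synopsis on this input, and $P_\emptyset$ the distribution on the empty database. By group privacy,
$$f_y(z):=\frac{dP_z}{dP_\emptyset}(y)\in[e^{-\tau},e^\tau].$$
Informally, a synopsis can describe about $\tau$ of the $h$ digits on each axis. The next lemma says that it cannot describe much more than $\tau^c$ of the $h^c$ combinations of one digit per axis. It is a martingale analogue of the level-$c$ inequality of Fourier analysis [O'D14], and it uses a convexity property familiar from [LO00].

Let $\mathsf E^a_i$ be the operator that averages over all but the first $i$ digits of coordinate $a$. For $\mathbf i\in\{1,\dots,h\}^c$, define
$$M_{\mathbf i}=\prod_a\mathsf E^a_{i_a-1},\qquad\Delta_{\mathbf i}=\prod_a(\mathsf E^a_{i_a}-\mathsf E^a_{i_a-1}).$$

**Lemma 4.1.** *If $\tau\ge1$ and $f:[0,3^h)^c\to[e^{-\tau},e^\tau]$, then under the uniform distribution,*
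$$\sum_{\mathbf i}\mathbb E\,\frac{(\Delta_{\mathbf i}f)^2}{M_{\mathbf i}f}\le e^2(6\tau)^c\,\mathbb Ef.$$

*Proof.* Let $\alpha=1-1/\tau$ and $\Psi(u,v)=u^{-\alpha}v^2$ for $u>0$. Put $\xi=v\dot u/u$. The second derivative of $\Psi$ in direction $(\dot u,\dot v)$ is
$$u^{-\alpha}\big(\alpha(1+\alpha)\xi^2-4\alpha\xi\dot v+2\dot v^2\big)\ge u^{-\alpha}\,\frac{2(1-\alpha)}{1+\alpha}\,\dot v^2\ge\frac{u^{-\alpha}\dot v^2}\tau.$$
Suppose $(U,V)$ is a function of a uniform ternary digit, with $U>0$ and mean $(u,v)$. Then $U\le3u$, and Taylor's formula gives
$$\mathbb E\Psi(U,V)-\Psi(u,v)\ge\frac1{6\tau}\,\mathbb E\Psi(u,V-v).$$
Reveal the digits of coordinate $a$ one at a time and sum these inequalities. Since $\Psi\ge0$, any functions $U>0$ and $V$ satisfy
$$\sum_i\mathbb E\Psi\big(\mathsf E^a_{i-1}U,\ (\mathsf E^a_i-\mathsf E^a_{i-1})V\big)\le6\tau\,\mathbb E\Psi(U,V).$$
Applying this on each axis in turn, starting from $U=V=f$, yields
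$$\sum_{\mathbf i}\mathbb E\Psi(M_{\mathbf i}f,\Delta_{\mathbf i}f)\le(6\tau)^c\,\mathbb Ef^{1+1/\tau}\le e(6\tau)^c\,\mathbb Ef.$$
Finally, $v^2/u\le e\Psi(u,v)$ whenever $u\ge e^{-\tau}$. ∎

**Theorem 4.2 (Theorem 1.2, Lower Bound).** *If $n\ge L/\varepsilon$, every $k$-curator protocol has error $\Omega(E_c(k,L)/\varepsilon)$.*

*Proof.* The query is $O_\theta$ for a uniform $\theta\in[0,3^h)^c$. Let $\nu_{\theta,\mathbf i}$ be the uniform distribution on points that agree with $\theta$ in the first $i_a-1$ digits of each coordinate $a$.

*The bound $\sqrt kL/\varepsilon$.* Take $c=1$; the bound extends to larger $c$ by fixing the other coordinates. We use an augmented index argument, as Feldman and Xiao [FX15] do for learning thresholds. Set $\tau=h/36$. Each curator independently draws a uniform $i$ and a point $z\sim\nu_{\theta,i}$. Reveal all the indices $i$ to the analyst.

Given $\theta$, the indices and the synopses, the curators' points are independent. So the mean squared error is at least $w^2$ times the sum of the expected posterior variances of the indicators $\mathbf 1[z<\theta]$.

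For one curator, we may equivalently draw $z$ and $i$ uniformly, and form $\theta$ from the first $i-1$ digits of $z$ followed by fresh digits. The synopsis $y$ satisfies $I(z;y)\le\tau$. By the chain rule, $I(z_i;y\mid z_{<i})$ averages at most $1/36$. By the inequalities of Markov and Pinsker, with probability at least $1/2$ every value of $z_i$ has posterior probability at least $1/6$. Independently, $\theta_i=1$ with probability $1/3$. When both events occur, the posterior variance is at least $5/36$. The error is thus $\Omega(\sqrt k\,w)=\Omega(\sqrt kL/\varepsilon)$.

This proves the theorem for $c=1$, and for bounded $k$. From now on $c\ge2$ and $k\ge C_0$, for a large constant $C_0$.

*Two input distributions.* Let $\langle r\rangle\in\{-1,0,1\}$ be the residue of $r$ modulo $3$. For $0<\gamma\le1$ and uniform $\mathbf i$, define
$$s_{\theta,\mathbf i}(z)=\prod_a\langle\theta_{a,i_a}-z_{a,i_a}\rangle,\qquad\mu^\pm_\theta=\mathbb E_{\mathbf i}\big[(1\pm\gamma s_{\theta,\mathbf i})\,\nu_{\theta,\mathbf i}\big].$$
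These are probability distributions, since $s_{\theta,\mathbf i}$ has mean zero under $\nu_{\theta,\mathbf i}$. The curators draw their points independently, either all from $\mu_\theta^+$ or all from $\mu_\theta^-$.

Checking the three values of a digit gives
$$\mathbb E_{\nu_{\theta,\mathbf i}}\big[s_{\theta,\mathbf i}\mathbf 1_{O_\theta}\big]=3^{-c}\prod_a\mathbf 1[\theta_{a,i_a}=1].$$
For at least half of all $\theta$, at least a quarter of the digits in every coordinate equal $1$. For these $\theta$,
$$\mu_\theta^+(O_\theta)-\mu_\theta^-(O_\theta)\ge2\gamma\,12^{-c}.\tag{4}$$

*The synopses are close.* Put $A_{\mathbf i}f(\theta)=\mathbb E_{\nu_{\theta,\mathbf i}}[s_{\theta,\mathbf i}f]$. A curator's two synopsis distributions have densities $p^\pm(y)=\mathbb E_{\mathbf i}[M_{\mathbf i}f_y(\theta)\pm\gamma A_{\mathbf i}f_y(\theta)]$. Their squared Hellinger distance is
$$\mathcal H_\theta^2=\int\big(\sqrt{p^+}-\sqrt{p^-}\big)^2dP_\emptyset\le2\gamma^2\int\frac{(\mathbb E_{\mathbf i}A_{\mathbf i}f_y(\theta))^2}{\mathbb E_{\mathbf i}M_{\mathbf i}f_y(\theta)}\,dP_\emptyset(y).$$
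The function $s_{\theta,\mathbf i}$ depends on one digit of $z$ per axis, and has mean zero in each. Therefore $A_{\mathbf i}f=A_{\mathbf i}\Delta_{\mathbf i}f$, and so $(A_{\mathbf i}f)^2\le M_{\mathbf i}[(\Delta_{\mathbf i}f)^2]$.

We bound the average of the integrand over $\theta$ in two ways. First, by Cauchy–Schwarz, the integrand is at most $\mathbb E_{\mathbf i}[(A_{\mathbf i}f_y)^2/M_{\mathbf i}f_y]$. By Lemma 4.1, its average is at most $e^2(6\tau/h)^c\,\mathbb Ef_y$.

Second, $A_{\mathbf i}f(\theta)$ depends only on the first $i_a$ digits of each $\theta_a$, and has mean zero in each digit $\theta_{a,i_a}$. Hence the functions $A_{\mathbf i}f$ are orthogonal, as are the functions $\Delta_{\mathbf i}f$. This gives
$$\mathbb E_\theta(\mathbb E_{\mathbf i}A_{\mathbf i}f_y)^2\le h^{-2c}\sum_{\mathbf i}\mathbb E(\Delta_{\mathbf i}f_y)^2\le h^{-2c}\,\mathbb Ef_y^2\le h^{-2c}e^\tau\,\mathbb Ef_y.$$
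The denominator is at least $e^{-\tau}$. Since $\int\mathbb Ef_y\,dP_\emptyset(y)=1$, the two bounds yield
$$\mathbb E_\theta\mathcal H_\theta^2\le2\gamma^2\min\big\{e^2(6\tau/h)^c,\ e^{2\tau}h^{-2c}\big\}.\tag{5}$$

*From closeness to error.* Suppose the right side of (5) is at most $1/(400k)$, and $\gamma^2k\ge C_0$. Squared Hellinger distance is subadditive over independent curators. By Markov's inequality, for at least a quarter of all $\theta$, both (4) holds and the two joint synopsis distributions are within total variation $1/10$.

For such $\theta$, let $R=wk\gamma12^{-c}$. The expected true counts under the two hypotheses differ by at least $2R$. By Chebyshev's inequality, each count is within $R/2$ of its mean with probability at least $9/10$. An estimate that was accurate to $R/4$ with probability $9/10$ under both hypotheses would distinguish them with advantage $3/5$. This is impossible, so the error is $\Omega(R)=\Omega(k\gamma\tau/\varepsilon)$.

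*Choosing parameters.* For a small constant $\eta$, each row below satisfies both suppositions, provided its value of $\tau$ is at least $1$.

| $\gamma$ | $\tau$ | Resulting error |
|---|---|---|
| $1$ | $\eta hk^{-1/c}$ | $\Omega(k^{1-1/c}L/\varepsilon)$ |
| $1$ | $\frac12\ln(\eta h^{2c}/k)$ | $\Omega(k\log(2L^{2c}/k)/\varepsilon)$ |
| $\min\{1,\eta h^c/\sqrt k\}$ | $1$ | $\Omega(\min\{k,\sqrt kL^c\}/\varepsilon)$ |

The third row proves the theorem for $k>L^{2c}$. For $k\le L^{2c}$, the first two rows give the two terms of $E_c(k,L)$. If either row has $\tau<1$, its term is $O(k)$ and the third row covers it. ∎

*Remark 4.3 (Bias versus variance).* Let $c\ge2$. Suppose a single $\varepsilon$-DP mechanism has bias at most $b/\varepsilon$ and variance at most $V$ on databases of size up to $L/\varepsilon$, where $1\le b\le\eta L$ for a small constant $\eta$. Used by $k$ curators, it has mean squared error at most $k^2b^2/\varepsilon^2+kV$. For $k=\lfloor(\eta L/b)^c\rfloor$, Theorem 4.2 shows that this quantity is at least $2k^2b^2/\varepsilon^2$. Hence $V=\Omega(b^2(L/b)^c/\varepsilon^2)$, matching the first term of Theorem 1.4.
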